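\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal E}

\title{\bf Lassoed Tree Boosting with Few Trees\\ and No Stopping Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lassoed tree boosting inherits the convergence rate of the highly adaptive lasso. However, the known guarantee requires early stopping to ignore increases in validation error of order $n^{-1/2}$, and its proof uses all of roughly $n^p$ bases. We sharpen the underlying early stopping theorem. For nested lasso models in arbitrary order the critical tolerance is $n^{-2/3}$ up to logarithms, and under a progress condition no tolerance is needed. This yields a lassoed boosting algorithm that stops at the first increase in validation error and converges in L2 at rate $n^{-1/3}(\log n)^{(2p-1)/6}$, for every covariate distribution and without knowledge of the sectional variation of the truth. It uses $n^{1/3}$ trees of bounded depth, up to logarithms, which is optimal, and it can be computed in almost linear time. We also prove that standard least squares boosting with optimal trees has no such guarantee: its worst-case error is polynomially larger at every learning rate and stopping time.
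\end{abstract}

\section{Introduction}

Boosted trees \cite{friedman} are usually fit by growing an ensemble until its error on a validation set goes up. We would like to know how quickly the resulting fit approaches the true regression function. The question matters in particular for causal inference, where standard efficient estimators ask for regressions whose L2 error is $o_P(n^{-1/4})$.

A natural setting is the class of cadlag functions of bounded sectional variation on $[0,1]^p$. Empirical loss minimization over this class is called the highly adaptive lasso (HAL) \cite{hal,fang}. It converges at rate $n^{-1/3}(\log n)^{2(p-1)/3}$ \cite{bibaut}, but involves up to $n^p$ bases. Schuler, Li and van der Laan \cite{ltb} proposed lassoed tree boosting (LTB), which runs a lasso over boosted trees and stops by validation. Their main theorem says that early stopping along nested empirical loss minimizers in a Donsker class preserves the rate of the last minimizer. They conclude that LTB has the rate of HAL.

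That theorem has two limitations. First, it only lets us stop when validation error rises by more than a tolerance $\epsilon_n\gg n^{-1/2}$, which is far larger than the squared error we hope to attain. Second, its proof shows that such a rule, with probability tending to one, never stops early. The guarantee is therefore about an ensemble that has exhausted the bases. The authors also ask whether boosting by itself might have the same rate, and Ki and Guntuboyina \cite{ki} raise a similar question for XGBoost.

Later work has looked for other ways to make HAL cheaper. Garc\'ia Meixide et al.\ \cite{pc} truncate its principal components under regularity conditions on the design and the truth, and show that $n^{1/3}$ components suffice when $p=1$. Balkus and Hejazi \cite{balkus} sample bases at random. Their guarantee uses more than $n$ bases and more than quadratic time, with near-linear cost per iteration for structured variants. Stopping rules based on training residuals have also been analyzed for trees, but their error bounds carry a term of order $n^{-1/2}$ \cite{miftachov}.

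In this paper we remove both limitations. For convex models we show that the tolerance only has to exceed a \emph{local} measure of complexity. This is $o_P(n^{-1/2})$ in every Donsker class and about $n^{-2/3}$ for LTB, where the exponent is sharp. If each model makes a fixed fraction of the remaining progress, the tolerance can be zero. We then give a version of LTB that makes such progress with $O(n^{1/3}(\log n)^{p-1})$ trees. Finally, we show that standard boosting with optimal or nearly optimal trees can have L2 error of order $n^{-(p+1)/(4p+2)}$ along its entire path. This exponent is smaller than $1/3$ for every $p\ge2$ and tends to $1/4$ with the dimension.

\section{Notation and Preliminaries}

We keep the notation of \cite{ltb} where possible. The data are IID copies of $(X,Y)\sim P$ with $X\in[0,1]^p$ and $p\ge2$ fixed. Nothing is assumed about the distribution of $X$. We write $P_n$ for the empirical measure of the training set and $\tilde P_n$ for that of an independent validation set of size $\tilde n\asymp n$. The $L_2(P)$ norm is $\|\cdot\|$, and $L_2(P_n)$ is $\mathbb R^n$ with inner product $n^{-1}\sum_iu_iv_i$. Two sequences appear throughout:
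\[
W=(1+\lfloor\log_2n\rfloor)^{p-1},\qquad \delta_n=n^{-1/3}(\log n)^{(2p-1)/6}.
\]
Constants $c,C>0$ do not depend on $n$ and may change between lines. The notation $\tilde O$ hides powers of $\log n$.

\paragraph*{Losses}
We write $Lg=l(g(X),Y)$, where $l(0,\cdot)$ is bounded and each $l(\cdot,y)$ is convex with a 2-Lipschitz derivative. On each interval $[-B,B]$ we assume that $l(\cdot,y)$ is $\ell_B$-Lipschitz and $\alpha_B$-strongly convex, uniformly in $y$, and we put $\kappa(B)=\ell_B^2/\alpha_B$. Squared error with a bounded outcome and logistic loss both qualify. The \emph{residual} of $g$ is $-\partial_1l(g(X),Y)$. The truth $f$ minimizes $PL$, and the \emph{divergence} of $g$ is $\D(g)=P(Lg-Lf)$. Its training and validation versions are $\D_n(g)$ and $\tilde\D_n(g)$. For squared error, $\D(g)=\|g-f\|^2$.

\paragraph*{Sectional Variation}
Let $\tilde h_c(x)=1(c\le x)$ be the step function with corner $c\in[0,1]^p$. A cadlag function $g$ has bounded sectional (Hardy--Krause) variation exactly when $g=\int\tilde h_c\,d\mu(c)$ for a finite signed measure $\mu$ \cite{aistleitner}. Its norm $\|g\|_v$ is the total mass of $|\mu|$. This includes $|g(0)|$, so $\sup|g|\le\|g\|_v$. We let $\F(M)=\{g:\|g\|_v\le M\}$. On $n$ points, $\F(1)$ is the absolutely convex hull of at most $(n+1)^p$ steps.

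\paragraph*{Weak Learners}
A weak learner has \emph{edge} $\gamma\in(0,1]$ if, given any $r\in\mathbb R^n$, it returns a tree $h$ with
\begin{equation}\label{eq:edge}
\|h\|_v\le1,\qquad |P_nrh|\ge\gamma\max_c|P_nr\tilde h_c|.
\end{equation}
It follows that $|P_nrg|\le\|g\|_v|P_nrh|/\gamma$ for all $g$. We construct a fast learner with a constant edge in Section \ref{sec:rect}, so \eqref{eq:edge} is not an assumption on the data.

\section{Corrective Lassoed Boosting}\label{sec:alg}

The algorithm takes a weak learner with edge $\gamma$, a budget of $m$ trees and a maximum number $K$ of lasso fits. Put $A=50/\gamma$ and $B_k=(2A)^k$, and start from $g_0=0$ and $k=1$.

\begin{enumerate}
\item At boosting step $t$, apply the weak learner to the residual of $g_{t-1}$ to get $h_t$. With $H_t=[h_1\dots h_t]$, refit the tree weights by ridge regression:
\[
\beta^t=\argmin_{\beta\in\mathbb R^t}\Big\{P_nL(H_t\beta)+W^2\sum_{j\le t}\beta_j^2/j\Big\},\qquad g_t=H_t\beta^t.
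\]
\item Pause at the first step $T_k$ at which $\|\beta^{T_k}\|_1>B_k$ or $T_k=m$. (It may happen that $T_k=T_{k-1}$.)
\item Let $f_k$ minimize $P_nL$ over the lasso model $\F_k=\{H_{T_k}\beta:\|\beta\|_1\le B_k\}$.
\item If $k>1$ and $f_k$ has larger validation error than $f_{k-1}$, return $f_{k-1}$. Otherwise return $f_k$ if $k=K$, or increase $k$ and continue.
\end{enumerate}

We call the output $f_{k^*}$. As in \cite{ltb}, it is a lasso over boosted trees chosen by early stopping. The differences lie in how the trees are generated and when validation error is checked. Ridge refitting of a tree ensemble is not new; it is used, for example, in the regularized greedy forest \cite{rgf}. Here it ensures that a small number of trees is enough. Checking validation error only after the L1 bound has grown by a constant factor is what makes a single increase informative.

\section{Convergence Rate}

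We first construct the weak learner and show that the lasso over its trees competes with HAL in training error. We then present our general result on early stopping, and combine the two to get the rate. Proofs not given in the text are in the appendix.

\subsection{Rectangular Bases}\label{sec:rect}

To avoid searching over $n^p$ steps we borrow the shallow range-searching hierarchies of Bentley and Maurer \cite{bentley}. Fix an integer $q\ge1$ and let $b=\lceil n^{1/q}\rceil$. In one coordinate, let $v_1>v_2>\dots$ be the distinct observed values. Place the intervals $[v_1,1],[v_2,v_1),\dots$ in order at the leaves of a $b$-ary hierarchy of depth $q$, padding with empty sets. A \emph{run} is the union of the first $i$ children of some node, for some $i\le b$. Each real number lies in at most $qb$ runs. On the sample, each half-line $[c,1]$ is a disjoint union of at most $q$ runs, one for each level.

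Call a product of $p$ runs a \emph{canonical rectangle}. Each observation lies in at most $(qb)^p$ of them, so we can compute $P_nr1_R$ for every occupied canonical $R$ in time $O(n^{1+p/q}\log n)$. Our learner takes the $R$ with largest $|P_nr1_R|$ and returns $h=2^{-p}1_R$. This is a tree of depth at most $2p$, and $\|h\|_v\le1$ because $1_R$ is a signed sum of at most $2^p$ steps. On the sample each step is a sum of at most $q^p$ canonical indicators, so the edge is $\gamma=(2q)^{-p}$. A CART tree, scaled to unit norm, may be used instead whenever it has larger $|P_nrh|$.

\subsection{Number of Trees}

The next result is deterministic. It takes the place of exhausting the bases in \cite{ltb}.

\begin{proposition}[Few trees compete with HAL]\label{prop:trees}
For every training set and every $k$,
\[
P_nLf_k\le\inf_{g\in\F(B_k/A)}P_nLg+B_k^2W^2/m^2.
\]
\end{proposition}

The classical analysis of greedy methods gives a training error gap of order $1/m$ \cite{barron}, which would call for $n^{2/3}$ trees. To get $1/m^2$ we adapt the argument of Siegel and Xu \cite{siegel} for the orthogonal greedy algorithm: a new tree is typically close to the span of the old ones, so refitting allows a long step in its direction. They also show that unpenalized refitting gives no control of the variation norm. That is the reason for the ridge term.

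\subsection{Early-stopping Validation}

Let $\G$ be any convex class of functions bounded by $B$ in absolute value, let $f$ minimize $PL$ over $\G$, and put $\alpha=\alpha_B$. We measure the complexity of $\G$ by
\[
Z_n=\max_{Q\in\{P_n,\tilde P_n\}}\ \sup_{g,g'\in\G}\Big\{|(Q-P)(Lg-Lg')|-\frac{\alpha}{16}\|g-g'\|^2\Big\}\ \ge0.
\]
This is an offset process in the sense of Liang, Rakhlin and Sridharan \cite{liang}. We take it over pairs because two consecutive fits may both be far from the truth.

\begin{theorem}[Early stopping needs little or no tolerance]\label{thm:stop}
Let $f_1,\dots,f_K\in\G$ be any data-dependent sequence such that, for some $s\ge0$ and all $k<K$,
\begin{equation}\label{eq:mid}
P_nLf_{k+1}\le P_nL\Big(\frac{f_k+f_{k+1}}2\Big)+s.
\end{equation}
Put $\Delta_k=\tilde P_n(Lf_{k+1}-Lf_k)$. Given $\epsilon_n\ge0$, let $k^*$ be the first $k$ with $\Delta_k>\epsilon_n$, or $K$ if there is none. Then
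\begin{equation}\label{eq:main}
\Delta_k\le3Z_n+2s-\tfrac12\{P_n(Lf_k-Lf_{k+1})\}_+\qquad\text{for all }k<K.
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] If $\epsilon_n\ge3Z_n+2s$, then $f_{k^*}=f_K$.
\item[(b)] Suppose that $\D_n(f_{k+1})\le(1-\theta)\D_n(f_k)+s$ for some $\theta\in(0,1]$ and all $k<K$. Then for every $\epsilon_n\ge0$, including zero, either $f_{k^*}=f_K$ or $\D(f_{k^*})\le10(Z_n+s)/\theta$.
\item[(c)] If $\{Lg:g\in\G\}$ is Donsker, then $Z_n=o_P(n^{-1/2})$. If $\G=\F(B)$, then $EZ_n\le C\delta_n^2$ uniformly in $P$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:mid} holds with $s=0$ for empirical minimizers over nested convex models, and so for lasso fits over any growing collection of trees. Parts (a) and (c) therefore give the conclusion of \cite[Theorem 1]{ltb} for such models with a tolerance that is $o(n^{-1/2})$. For the original LTB, whose models lie in a fixed $\F(B)$, any $\epsilon_n\gg\delta_n^2$ will do.

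The intuition is that convexity forces a large move from $f_k$ to $f_{k+1}$ to come with a large drop in training error, which outweighs the sampling noise of the move. A small move has little noise to begin with. The same mechanism underlies fast rates for convex classes \cite{lee}. Read backwards, \eqref{eq:main} says that an increase in validation error certifies that training error has nearly stopped falling. Under the condition in (b), that can only happen near the truth. Two examples with squared error show that the hypotheses are needed.

\paragraph*{Without convexity} Let $Y$ be a random sign, so that $f=0$, and take the classes of constants $\{1\}\subset\{-1,1\}\subset[-1,1]$. With probability tending to $1/2$ we have $f_2=-1$, and then $\Delta_1=4\tilde P_nY$. Any tolerance $O(n^{-1/2})$ thus returns $f_1=1$ with probability bounded away from zero.

\paragraph*{Without progress} Let $X$ be uniform, $f(x)=1(x_1\ge1/2)$ and $Y=f(X)+\xi$ with $\xi$ an independent random sign. Cut $\{x_1<1/2\}$ along $x_1$ into $j=\lceil n^{1/3}\rceil$ equal slabs $I_i$. Let $h=(2j)^{-1}\sum_is_i1_{I_i}$, where $s_i\in\{-1,1\}$ is the sign of $P_n\xi1_{I_i}$, and consider the convex models
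\[
\{0\}\subset\{\beta h:|\beta|\le1\}\subset\F(1).
\]
By the inequalities of Khintchine and Chebyshev, $P_nYh\ge c(nj)^{-1/2}\asymp n^{-2/3}$ with probability tending to one. Since $P_nh^2\le n^{-2/3}$, the second fit then has coefficient $\hat\beta\in[c,1]$, and
\[
\Delta_1=\hat\beta^2\tilde P_nh^2-2\hat\beta\tilde P_n\xi h\ge cn^{-2/3}-O_P(n^{-5/6}).
\]
Any tolerance $o(n^{-2/3})$ returns the inconsistent fit $f_1=0$ with probability tending to one. For lasso models in arbitrary order, the threshold $\delta_n^2$ is thus sharp up to its logarithm.

\subsection{Lasso Tuning}

Growing the L1 bound geometrically supplies the progress that part (b) asks for. Even if the next bound is too small to accommodate the truth, it accommodates a fixed fraction of the move from the current fit toward the truth. This also lets us drop the fixed global L1 bound used in \cite{ltb}.

\begin{theorem}[Lassoed boosting with zero tolerance]\label{thm:ltb}
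Run the algorithm of Section \ref{sec:alg} with $K\to\infty$ slowly enough that $\kappa(B_K)\log(eK)\le n^{1/3}$ for large $n$. For every $M$ there are $C$ and $n_0$ such that, for all $n\ge n_0$, all $m\ge1$ and all $P$ with $\|f\|_v\le M$,
\[
E\,\D(f_{k^*})\le C\big(\delta_n^2+W^2/m^2\big).
\]
In particular, with $m=\lceil Wn^{1/3}\rceil$ the algorithm fits $O(n^{1/3}(\log n)^{p-1})$ trees and
\[
E\,\D(f_{k^*})\le Cn^{-2/3}(\log n)^{(2p-1)/3}.
\]
\end{theorem}

The algorithm does not use $M$. For squared error, $K$ can be a small multiple of $\log n$, and the L2 rate is $\delta_n$. The exponent $(2p-1)/6$ of the logarithm is smaller than the exponent $2(p-1)/3$ in \cite{ltb} for every $p\ge2$. We do not claim the exponent itself as new, since it is the one that the entropy bound of Blei, Gao and Li \cite{blei} yields for a uniform design. What the theorem adds is that it survives both the small ensemble and the zero tolerance.

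\section{Demonstration}

Here we examine the cost of the algorithm and compare it with standard boosting. Both questions were studied by experiment in \cite{ltb}; we address them by proof. The loss is squared error with a bounded outcome.

\subsection{Ensemble Size and Timing}

The number of trees in Theorem \ref{thm:ltb} is optimal up to logarithms among ensembles of bounded depth. Take $X$ uniform and $f(x)=x_1$. An ensemble $g$ with $J$ leaves in total has at most $2J+1$ constant pieces on each line parallel to the first axis. Hence $\|g-f\|^2\ge1/\{12(2J+1)^2\}$, and error $O(\delta_n)$ requires $J\ge c/\delta_n$.

Each boosting step passes over the training data. To make these passes cheaper, we can first thin the data to $\tilde O(n^{2/3})$ points by discrepancy minimization \cite{als}. Thinning has been used in a similar way for kernel regression \cite{gong}.

\begin{corollary}\label{cor:time}
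For every $\zeta>0$, a thinned version of the algorithm with $m=\lceil Wn^{1/3}\rceil$ satisfies the bound of Theorem \ref{thm:ltb} and takes $O(n^{1+\zeta})$ real-number operations in expectation. This includes all tree searches, lasso fits and validation.
\end{corollary}

\subsection{Rates for Standard Boosting}

Standard least squares boosting \cite{friedman} starts from $g_0=0$ and sets $g_t=g_{t-1}+\eta_th_t$. Here $\eta_t\in(0,1]$ is the learning rate, and $h_t$ is a tree with at most $J_t$ leaves that predicts the mean of $Y-g_{t-1}(X)$ in each leaf. The \emph{gain} of such a tree is $P_nh_t^2$, the amount by which it would reduce the training error. We call a run \emph{$\omega$-optimal} if each $h_t$ has at least $\omega$ times the largest gain possible with $J_t$ leaves. The $\eta_t$ and $J_t$ may depend on the data in any way.

\begin{theorem}[Standard boosting is not dimension-free]\label{thm:gbt}
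Fix $2\le d\le p$, $\omega\in(0,1]$ and integers $\bar J_n=o(n^{d/(2d+1)})$. There are $c>0$ and distributions $P=P^{(n)}$, with $\|f\|_v\le1$ and $Y-f(X)$ an independent random sign, for which the following holds with probability tending to one. Every $\omega$-optimal run with $2d+1\le J_t\le\bar J_n$ for all $t$, and every run with $J_t\le p$ for all $t$, satisfies
\[
\inf_{t\ge0}\|g_t-f\|\ge c\,n^{-(d+1)/(4d+2)}.
\]
\end{theorem}

Taking $d=p$ gives the exponent quoted in the introduction. When $p\ge4$, taking $d=\lfloor p/2\rfloor$ covers every constant tree size $J_t=J\le\bar J_n$ at once. In that case no tuning of the tree size, learning rate and stopping time can beat $n^{-3/10}$. Theorem \ref{thm:ltb} is uniform in $P$, so lassoed boosting has error $O_P(\delta_n)$ on these same distributions.

In our construction the signal sits on rare points, which are separated by common points where $f$ vanishes. A leaf that collects several rare points also collects common ones and gains almost nothing. The signal can be fit economically only by many rectangles whose effects cancel on the common points. Standard boosting judges one tree at a time, so it prefers to fit noise and overfits before it has learned the signal. This is a statistical obstruction, unlike lower bounds for matching pursuit that concern the number of iterations \cite{klusowski}.

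\section{Discussion}

We have shown that early-stopping validation over convex models needs a much smaller tolerance than was known, and none at all when the models make steady progress. As a result, lassoed boosting can attain the rate of HAL with a nearly minimal ensemble. Theorem \ref{thm:gbt} gives a statistical reason to go beyond standard boosting, and answers the question of \cite{ltb} in the negative for uniform rates and nearly optimal trees.

The results have limits. Theorem \ref{thm:stop}(a) allows any trees, but Theorem \ref{thm:ltb} needs the ridge refit and a learner with an edge, which CART alone does not guarantee. Its bound on the number of trees comes from the budget $m$; validation selects the L1 bound and may stop sooner. The constants grow quickly with $p$ and $1/\zeta$, and we have not tested the algorithm on data.

The distributions in Theorem \ref{thm:gbt} are discrete and change with $n$, and CART trees need not be $\omega$-optimal. The theorem therefore does not settle the rate of standard boosting for a fixed distribution, for the bounded densities of \cite{ki}, or with CART. Our algorithm also differs from standard boosting in its criterion for choosing trees, so the separation should not be attributed to the lasso step alone.

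\begin{thebibliography}{99}\small
\bibitem{aistleitner} C. Aistleitner and J. Dick. Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arith.}, 167, 2015.
\bibitem{als} R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. \emph{STOC}, 2021. arXiv:2006.14009.
\bibitem{balkus} S. V. Balkus and N. S. Hejazi. Quickly approximating a learning algorithm while preserving its statistical rate. arXiv:2612.37967, 2026.
\bibitem{barron} A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore. Approximation and learning by greedy algorithms. \emph{Ann. Statist.}, 36, 2008.
\bibitem{hal} D. Benkeser and M. van der Laan. The highly adaptive lasso estimator. \emph{IEEE DSAA}, 2016.
\bibitem{bentley} J. L. Bentley and H. A. Maurer. Efficient worst-case data structures for range searching. \emph{Acta Inform.}, 13, 1980.
\bibitem{bibaut} A. Bibaut and M. van der Laan. Fast rates for empirical risk minimization over c\`adl\`ag functions with bounded sectional variation norm. arXiv:1907.09244, 2019.
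\bibitem{blei} R. Blei, F. Gao and W. V. Li. Metric entropy of high dimensional distributions. \emph{Proc. Amer. Math. Soc.}, 135, 2007.
\bibitem{carl} B. Carl, I. Kyrezi and A. Pajor. Metric entropy of convex hulls in Banach spaces. \emph{J. London Math. Soc.}, 60, 1999.
\bibitem{fang} B. Fang, A. Guntuboyina and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation. \emph{Ann. Statist.}, 49, 2021.
\bibitem{friedman} J. H. Friedman. Greedy function approximation: a gradient boosting machine. \emph{Ann. Statist.}, 29, 2001.
\bibitem{pc} C. Garc\'ia Meixide, M. Wang, A. Schuler and M. van der Laan. Highly adaptive empirical risk minimization with principal components. arXiv:2603.18204, 2026.
\bibitem{gong} A. Gong, K. Choi and R. Dwivedi. Supervised kernel thinning. arXiv:2410.13749, 2024.
\bibitem{rgf} R. Johnson and T. Zhang. Learning nonlinear functions using regularized greedy forest. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 36, 2014.
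\bibitem{ki} D. Ki and A. Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444, 2026.
\bibitem{klusowski} J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
\bibitem{lee} W. S. Lee, P. L. Bartlett and R. C. Williamson. The importance of convexity in learning with squared loss. \emph{IEEE Trans. Inform. Theory}, 44, 1998.
\bibitem{liang} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{miftachov} R. Miftachov and M. Rei{\ss}. Early stopping for regression trees. arXiv:2502.04709, 2025.
\bibitem{nesterov} Yu. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103, 2005.
\bibitem{ltb} A. Schuler, Y. Li and M. van der Laan. Lassoed tree boosting. arXiv:2205.10697, 2022.
\bibitem{siegel} J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. \emph{IEEE Trans. Inform. Theory}, 68, 2022.
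\end{thebibliography}

\appendix

\section{Lemmas}

Our statistical and computational bounds both rest on one approximation property, which holds for any $n$ points.

\begin{lemma}\label{lem:width}
For each integer $j\ge1$ there is a subspace $V_j\subset L_2(P_n)$ of dimension at most $j$ such that $\operatorname{dist}(g,V_j)^2\le W^2/j$ for all $g\in\F(1)$.
\end{lemma}

\begin{proof}
Sort the sample decreasingly in each coordinate, breaking ties by index. A step selects an initial segment in each of these orders. An initial segment is a disjoint union of dyadic intervals of ranks, with at most one of each length $1,2,\dots,2^{\lfloor\log_2n\rfloor}$.

Each choice of lengths in the first $p-1$ coordinates partitions the sample into cells, and there are $W$ such partitions. Cut every cell, in the order of the last coordinate, into consecutive blocks of exactly $b=\lceil Wn/j\rceil$ points, discarding any incomplete last block. There are at most $Wn/b\le j$ blocks in all. Let $V_j$ be the span of their indicators.

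The points selected by a step form a disjoint union of at most $W$ initial segments of cells. Each of these is a union of blocks and at most $b-1\le Wn/j$ further points. The squared distance from the step to $V_j$ is thus at most $W^2/j$. The bound extends to $\F(1)$ by convexity and symmetry.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $n\ge3$ and $a_n=W\sqrt{\log n}$. For all $u>0$, the covering numbers of $\F(1)$ satisfy $\log N(u,\F(1),L_2(P_n))\le Ca_n/u$.
\end{lemma}

\begin{proof}
We split the class into a low-dimensional part and a small convex hull, as is usual for such bounds \cite{carl}. One ball suffices for $u\ge1$. For $u<1$, take $j=\lceil a_n/u\rceil$ and let $\Pi$ be the projection onto $V_j$. Let $S$ be the intersection of $\F(1)$ with a ball of radius $2u$.

The set $\Pi S$ is covered by $9^j$ balls of radius $u/2$. The set $(I-\Pi)S$ lies in the convex hull of at most $2(n+1)^p$ vectors of norm at most $W/\sqrt j$. By Maurey's sampling argument, each of its points is within $u/2$ of an average of $\lceil4W^2/(ju^2)\rceil$ of those vectors. Therefore
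\[
\log N(u,S,L_2(P_n))\le C\Big(j+\frac{W^2\log n}{ju^2}+\log n\Big)\le Ca_n/u,
\]
where $\log n\le Ca_n$ because $p\ge2$. Summing over the scales $u,2u,4u,\dots$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:offset}
For $\G=\F(B)$ we have $EZ_n\le C\delta_n^2$, uniformly in $P$.
\end{lemma}

\begin{proof}
We treat $P_n$; the validation term is the same since $\tilde n\asymp n$. We use the offset symmetrization of \cite{liang}. The class of functions $\chi=Lg-Lg'$ is symmetric, with $|\chi|\le2\ell_BB$ and $P\chi^2\le\ell_B^2\|g-g'\|^2$. Fix
\[
\lambda=\min\{\alpha_B/(16\ell_B^2),\,1/(2\ell_BB)\},\qquad\psi=\chi+\lambda\chi^2/2,
\]
so that $|\psi|\le3|\chi|/2$. It suffices to bound the expected supremum of
\[
(P_n-P)\chi-\lambda P\chi^2=(P_n-P)\psi-\tfrac\lambda2(P_n+P)\chi^2.
\]
Introducing an independent copy of the sample and random signs $\sigma_i$ bounds this by
\[
2E\sup\{P_n\sigma\psi-\tfrac\lambda2P_n\chi^2\}\le2E\sup\{P_n\sigma\psi-\tfrac\lambda5P_n\psi^2\}.
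\]

Condition on the data. Since $\psi$ is pointwise Lipschitz in $(g,g')$, its class has entropy at most $Ca_n/u$ by Lemma \ref{lem:entropy}. Let $\psi^\circ$ be the nearest point to $\psi$ in a minimal $u$-net, so that $P_n\psi^2\ge\frac12P_n(\psi^\circ)^2-u^2$. For each fixed $\psi^\circ$,
\[
E_\sigma\exp\big[\tfrac{\lambda n}5\{P_n\sigma\psi^\circ-\tfrac\lambda{10}P_n(\psi^\circ)^2\}\big]\le1.
\]
The expected maximum over the net of the term in braces is thus at most $Ca_n/(nu)$. Dudley's entropy integral gives $E_\sigma\sup P_n\sigma(\psi-\psi^\circ)\le C\sqrt{a_nu/n}$. The total is at most
\[
C\big\{a_n/(nu)+u^2+\sqrt{a_nu/n}\big\},
\]
and we take $u=(a_n/n)^{1/3}\asymp\delta_n$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $h_1,\dots,h_T\in\F(1)$ have Gram matrix $G$ in $L_2(P_n)$, and let $\Sigma=G+\operatorname{diag}(W^2/t)_{t\le T}$. Then $(\det\Sigma)^{1/T}\le150W^2/T$.
\end{lemma}

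\begin{proof}
Write $\lambda_i$ for the $i$th largest eigenvalue. By Lemma \ref{lem:width},
\[
\sum_{i>j}\lambda_i(G)\le\sum_{t\le T}\operatorname{dist}(h_t,V_j)^2\le TW^2/j.
\]
For $i\ge2$, taking $j=\lfloor i/2\rfloor$ gives $\lambda_i(G)\le TW^2/\{j(i-j)\}\le\frac92TW^2/i^2$. The last bound also holds for $i=1$, as the trace is at most $T$. Weyl's inequality with $j=\lceil i/2\rceil$ now gives
\[
\lambda_i(\Sigma)\le\lambda_j(G)+W^2/j\le20TW^2/i^2.
\]
Multiply over $i\le T$, and use $T!\ge(T/e)^T$ and $20e^2<150$.
\end{proof}

\begin{lemma}\label{lem:boost}
For every $T\ge1$ and every $g$ of bounded sectional variation, the ridge iterates satisfy
\[
P_nLg_T+\frac{W^2}{T^2}\|\beta^T\|_1^2\le P_nLg+\frac{W^2}{T^2}\Big(\frac{25\|g\|_v}\gamma\Big)^2.
\]
\end{lemma}

\begin{proof}
On the Hilbert space $L_2(P_n)\oplus\mathbb R^T$, the function $\Phi(u,w)=P_nLu+\|w\|_2^2$ is convex with a 2-Lipschitz gradient. Put $b_t=(h_t,Wt^{-1/2}e_t)$. Then $z_t=\sum_{j\le t}\beta_j^tb_j$ minimizes $\Phi$ over the span of $b_1,\dots,b_t$, so $\nabla\Phi(z_t)$ is orthogonal to that span. Let $z_0=0$, and let $d_t>0$ be the distance from $b_t$ to the span of its predecessors. By Gram--Schmidt, $\prod_td_t^2=\det\Sigma$.

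Put $E_t=\Phi(z_t)-P_nLg$, which is nonincreasing. Let $r$ be the residual of $g_{t-1}$ and $\tau_t=|P_nrh_t|$. The $t$th Euclidean coordinate of $z_{t-1}$ is zero, so $|\langle\nabla\Phi(z_{t-1}),b_t\rangle|=\tau_t$. The derivative of $\Phi$ at $z_{t-1}$ along the $t$th Gram--Schmidt unit vector therefore has size $\tau_t/d_t$. A line search in that direction gives
\[
E_{t-1}-E_t\ge\tau_t^2/(4d_t^2).
\]
By convexity, orthogonality and \eqref{eq:edge},
\[
E_{t-1}\le\langle\nabla\Phi(z_{t-1}),z_{t-1}-(g,0)\rangle=P_nrg\le\|g\|_v\tau_t/\gamma.
\]

Suppose $E_T>0$, which forces $g\ne0$. The two displays give $1/E_t-1/E_{t-1}\ge\gamma^2/(4\|g\|_v^2d_t^2)$. By the arithmetic--geometric mean inequality and Lemma \ref{lem:det}, $\sum_td_t^{-2}\ge T^2/(150W^2)$. Hence
\[
E_T\le600W^2\|g\|_v^2/(\gamma^2T^2),
\]
and this is trivial if $E_T\le0$. Finally, $\|\beta^T\|_1^2\le T^2\sum_j(\beta_j^T)^2/j$ by Cauchy--Schwarz.
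\end{proof}

\section{Proof of Proposition \ref{prop:trees}}

Write $B=B_k$ and $T=T_k$, and fix $g\in\F(B/A)$, so that $25\|g\|_v/\gamma\le B/2$. It suffices to find one element of $\F_k$ whose training error is at most $P_nLg+B^2W^2/m^2$. If $\|\beta^T\|_1\le B$, then $T=m$, and $g_T$ is such an element by Lemma \ref{lem:boost}.

Suppose next that $\|\beta^T\|_1>B$ and $T\ge2$. Consider the convex function
\[
\beta\mapsto P_nL(H_T\beta)+W^2\|\beta\|_1^2/T^2.
\]
By Lemma \ref{lem:boost} and $T\le2(T-1)$, it is at most $P_nLg+W^2B^2/T^2$ at both $(\beta^{T-1},0)$ and $\beta^T$. Since $\|\beta^{T-1}\|_1\le B$, the segment between these points contains a $\beta$ with $\|\beta\|_1=B$. For this $\beta$ we get $P_nL(H_T\beta)\le P_nLg$.

Finally, suppose that $T=1$ and $|\beta^1|>B$. Put $\varphi(b)=P_nL(bh_1)$ and $\tau=|\varphi'(0)|$. Since $\varphi'(\beta^1)=-2W^2\beta^1$ and $\varphi'$ is nondecreasing, $\tau\ge2B$. By smoothness, one of $\varphi(B),\varphi(-B)$ is at most $\varphi(0)-B\tau+B^2\le\varphi(0)-B\tau/2$. By convexity and \eqref{eq:edge}, $P_nLg\ge\varphi(0)-B\tau/50$, which is larger. \qed

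\section{Proof of Theorem \ref{thm:stop}}

We first compare two consecutive fits and then compare a fit with the truth. Both comparisons use strong convexity in the form
\begin{equation}\label{eq:sc}
PL\Big(\frac{g+g'}2\Big)\le\frac{PLg+PLg'}2-\frac\alpha8\|g-g'\|^2.
\end{equation}

\paragraph*{Inequality \eqref{eq:main} and part (a)}
Fix $k$. Let $D$, $D_n$ and $\tilde D_n=-\Delta_k$ be the means of $Lf_k-Lf_{k+1}$ under $P$, $P_n$ and $\tilde P_n$. Put $v=\alpha\|f_k-f_{k+1}\|^2/16$ and $\bar f=(f_k+f_{k+1})/2$. By \eqref{eq:sc}, the definition of $Z_n$ and \eqref{eq:mid},
\[
D/2-2v\ge P(L\bar f-Lf_{k+1})\ge-s-v/4-Z_n.
\]
Thus $D\ge\frac72v-2Z_n-2s$. Both $D_n$ and $\tilde D_n$ are within $v+Z_n$ of $D$, so
\[
\tilde D_n\ge-3Z_n-2s,\qquad
\tilde D_n-\tfrac12D_n\ge\tfrac12D-\tfrac32(v+Z_n)\ge-\tfrac52Z_n-s.
\]
Together these prove \eqref{eq:main}, and (a) follows at once.

\paragraph*{Part (b)}
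For $g\in\G$, applying \eqref{eq:sc} to $g$ and the minimizer $f$ gives
\begin{equation}\label{eq:growth}
\alpha\|g-f\|^2\le4\D(g).
\end{equation}
Hence $\D_n(g)$ and $\tilde\D_n(g)$ are within $\D(g)/4+Z_n$ of $\D(g)$, and so
\begin{equation}\label{eq:transfer}
\D(g)\le\tfrac43\{\D_n(g)+Z_n\},\qquad\tilde\D_n(g)\le\tfrac54\D(g)+Z_n.
\end{equation}
If $k=k^*<K$, then $\Delta_k>0$, and \eqref{eq:main} gives $D_n\le6Z_n+4s$. The progress condition says that $D_n\ge\theta\D_n(f_k)-s$. Therefore $\D_n(f_k)\le(6Z_n+5s)/\theta$, and \eqref{eq:transfer} gives the claim.

\paragraph*{Part (c)}
In a Donsker class, $|(Q-P)(Lg-Lg')|=O_P(n^{-1/2})$ uniformly over pairs, for both choices of $Q$. With probability tending to one, all pairs with $\|g-g'\|>n^{-1/8}$ therefore contribute negative values to $Z_n$. The remaining pairs have $\|Lg-Lg'\|\le\ell_Bn^{-1/8}$, so they contribute $o_P(n^{-1/2})$ by asymptotic equicontinuity. The statement for $\F(B)$ is Lemma \ref{lem:offset}. \qed

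\section{Proof of Theorem \ref{thm:ltb}}

Define all of $f_1,\dots,f_K$, whether or not the algorithm reaches them, and put $\eta=W^2/m^2$. We use only the following facts. The fits are independent of the validation set, $\|f_k\|_v\le B_k$, and
\begin{equation}\label{eq:approx}
P_nLf_k\le P_nLg+B_k^2\eta\quad\text{for }g\in\F(B_k/A)\text{ and, if }k>1,\text{ for }g=\frac{f_{k-1}+f_k}2.
\end{equation}
The first case is Proposition \ref{prop:trees}. The second holds because the models $\F_k$ are nested and convex.

We may assume $M\ge1$. Let $k_0$ be the first index with $B_{k_0}\ge AM$, and take $n$ large enough that $K\ge k_0$. We will apply Theorem \ref{thm:stop} to $f_1,\dots,f_{k_0}$ with $\G=\F(B_{k_0})$, $s=B_{k_0}^2\eta$ and $\epsilon_n=0$. This class contains $f$ and does not depend on $n$, so $EZ_n\le C\delta_n^2$.

\paragraph*{Stopping before $k_0$}
Let $\theta=1/M$. The function $(1-\theta)f_k+\theta f$ has norm at most $B_k+1\le B_{k+1}/A$. By \eqref{eq:approx} and convexity of the loss,
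\[
\D_n(f_{k+1})\le(1-\theta)\D_n(f_k)+s\qquad(k<k_0).
\]
Theorem \ref{thm:stop}(b) now gives $\D(f_{k^*})\le10M(Z_n+s)$ whenever $k^*<k_0$.

\paragraph*{Stopping at or after $k_0$}
Since $f\in\F(B_{k_0}/A)$, we have $\D_n(f_{k_0})\le s$. Then \eqref{eq:transfer} gives $\tilde\D_n(f_{k_0})\le3(Z_n+s)$. If $k^*\ge k_0$, validation error has not increased between $k_0$ and $k^*$. Hence
\[
\D(f_{k^*})\le6(Z_n+s)+R,\qquad R=\max_{k\le K}\{\D(f_k)-2\tilde\D_n(f_k)\}_+.
\]

To bound $R$, condition on the fits and put $U=Lf_k-Lf$ and $\kappa=\kappa(B_K)$. The derivative of the loss increases by at least $2\alpha_BB$ over $[-B,B]$, so $\alpha_BB\le\ell_B$ for every $B$. This gives $|U|\le2\kappa$, and \eqref{eq:growth} on $\F(B_K)$ gives $PU^2\le4\kappa\D(f_k)$. By Bernstein's inequality, for $u>0$,
\[
\Pr\{\D(f_k)-2\tilde\D_n(f_k)>u\}=\Pr\Big\{(P-\tilde P_n)U>\frac{\D(f_k)+u}2\Big\}\le\exp\Big(-\frac{\tilde nu}{40\kappa}\Big).
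\]
A union bound and integration yield $ER\le40\kappa\log(eK)/\tilde n\le Cn^{-2/3}$. Combining the two cases and taking expectations completes the proof. \qed

\section{Proof of Corollary \ref{cor:time}}

We use Theorem 1.2 of \cite{als}. Given an $a\times b$ matrix whose columns have Euclidean norm at most one, it finds with high probability a signing of the columns whose row sums are all $O(\sqrt{\log a\log b})$ in absolute value. Its running time is linear in the number of nonzero entries. We can check the row sums and repeat on failure.

\paragraph*{Thinning}
View the training data as points in $\mathbb R^{p+1}$. Apply the theorem to the rescaled incidence matrix between the points and the occupied products of dyadic rank intervals. Each point lies in $\tilde O(1)$ of these products, and each upper orthant is, on the sample, a disjoint union of $\tilde O(1)$ of them. We obtain signs whose sum over every upper orthant, including the whole sample, is at most some $D=\tilde O(1)$ in absolute value.

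If there are $n'\ge2D$ points, keeping the smaller sign class changes the relative frequency of each orthant by at most $2D/(n'-D)\le4D/n'$. Repeat while $n'\ge8Dn^{2/3}$. The errors form a geometric sum. In expected time $\tilde O(n)$ we get an empirical measure $P_n^\circ$ on $\tilde O(n^{2/3})$ points that is within $n^{-2/3}$ of $P_n$ on every upper orthant.

For $g\in\F(B)$, the functions $g(x)^2$ and $yg(x)$ are signed mixtures of such orthants with total weights at most $B^2$ and $CB$. For $B\ge1$ it follows that
\begin{equation}\label{eq:thin}
|(P_n^\circ-P_n)(Lg-Lg')|\le CB^2n^{-2/3}\qquad(g,g'\in\F(B)).
\end{equation}
Run the algorithm on $P_n^\circ$ with the same $W$, for which Lemma \ref{lem:width} and Proposition \ref{prop:trees} remain valid. Solve the $k$th lasso to accuracy $B_k^2n^{-2/3}$. By \eqref{eq:thin}, condition \eqref{eq:approx} holds for $P_n$ with $\eta=Cn^{-2/3}$, so the proof of Theorem \ref{thm:ltb} applies.

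\paragraph*{Cost}
Use the learner of Section \ref{sec:rect} with $q>p/\zeta$. Each point lies in $O(n^{p/q})$ canonical rectangles. In one boosting step, the residuals, the best rectangle and the new row of the Gram matrix therefore cost $\tilde O(n^{2/3+p/q})$. The ridge refit costs $O(m^2)$ by a Cholesky update. All $m$ steps together cost $\tilde O(n^{1+p/q})$.

The Gram entries are bounded by one. Nesterov's accelerated method with entropy prox-function \cite{nesterov}, run on the simplex of weights of the vertices of the L1 ball, therefore has error $O(B_k^2\log(2m)/I^2)$ after $I$ iterations of cost $O(m^2)$ each. Taking $I=\tilde O(n^{1/3})$, each lasso costs $\tilde O(n)$. Each validation pass costs $\tilde O(n^{1+p/q})$. Since $\kappa(B)\ge cB^2$ for squared error, there are only $K=O(\log n)$ lasso fits and validation passes. \qed

\section{Proof of Theorem \ref{thm:gbt}}

We show that a fit close to the truth can have reduced the training error only a little. As long as much noise remains, every tree has a large gain, and a small total reduction then limits how far the fit can have moved toward the truth.

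\paragraph*{The distribution}
Let $k=\lceil n^{1/(2d+1)}\rceil$ and $N=k^d$. We work on the lattice $\{0,\dots,3k+4\}^p$, rescaled into the unit cube, and extend functions as right-continuous step functions. For $1\le i\le k$ and $2\le j\le d$, set
\[
u_1(3i)=(-1)^i,\qquad u_j(3i+1)=1,\qquad u_j(3i+2)=-1,
\]
and let all other values of $u_1,\dots,u_d$ be zero. Define
\[
\phi(x)=\sum_{j\le d}u_j(x_j)+1(x_1=\dots=x_p=3k+4),\qquad\text{so that }\|\phi\|_v\le4dk+1.
\]
The distribution of $X$ is supported on three kinds of points.
\begin{itemize}
\item The $N$ \emph{light points} $z=(3i_1,\dots,3i_d,0,\dots,0)$, with $1\le i_j\le k$, have probability $\pi$ each. At these points $\phi(z)=s_z:=(-1)^{i_1}$.
\item Each light point $z$ has $d$ \emph{guards}, of probability $k^{d-1}\pi$ each. The first is $z+e_1$. For $2\le j\le d$, the $j$th is $z+e_j$ if $s_z=-1$ and $z+2e_j$ if $s_z=1$. All guards are distinct, and $\phi$ vanishes on them.
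\item The $2^p$ \emph{corners} $\{3k+3,3k+4\}^p$ have probability $N\pi$ each.
\end{itemize}
Normalization determines $\pi$ and gives $\nu:=n\pi\asymp k^2$. Let $f=a\phi/\sqrt\nu$ for a constant $a\in(0,1/2]$, to be chosen below and small enough that $\|f\|_v\le1$. Let $Y=f(X)+\xi$ with $\xi$ a random sign. Put $b=a\sqrt{N/n}\asymp n^{-(d+1)/(4d+2)}$, and note that $\|f\|^2=2b^2$.

A tree with at most $p$ leaves uses at most $p-1$ coordinates, so its alternating sum over the corners is zero. The alternating sum of $f$ is $\pm a/\sqrt\nu$. By Cauchy--Schwarz, every sum $g$ of such trees has $\|g-f\|^2\ge2^{-p}b^2$. It remains to treat runs with $2d+1\le J_t\le\bar J_n$.

\paragraph*{A likely event}
For a support point $x$, let $n_x$ be its number of observations, and let $\bar Y(x)$ and $\bar\xi(x)$ be the sample means there. Write $|g|^2=\sum_xn_xg(x)^2$. For a rectangle $R$, let $N_R$ be the number of light points in it. Call weights $w_z\in[-1,1]$ on the light points \emph{balanced} if
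\[
\Big(\sum_{z\in R}w_z\Big)^2\le k^{d-1}N_R\quad\text{for every rectangle }R.
\]
The signs $s_z$ are balanced: they alternate in the first coordinate, so their sum over $R$ is at most $\min(N_R,k^{d-1})$ in absolute value.

For a constant $\tau\ge1$, let $\rho$ be the probability that a standard normal exceeds $3\tau$. Let $U$ be the set of light points with $\sqrt{n_z}|\bar\xi(z)|\ge3\tau$. The following statements hold with probability tending to one.
\begin{enumerate}
\item Each $n_x$ is within a factor of two of its mean, by Chernoff's bound and a union bound.
\item $|\bar Y|^2\le C_pN$, with $C_p$ depending only on $p$. Indeed, $|f|^2\le4a^2N$, and given the covariates the terms $n_x\bar\xi(x)^2$ are independent with mean one and variance at most two.
\item $U$ has at least $\rho N$ elements, by the central limit theorem and Chebyshev's inequality.
\item The weights $w_z^*=\operatorname{sign}(\bar\xi(z))1(z\in U)$ are balanced. Given the covariates they are independent and symmetric, so Hoeffding's inequality bounds the failure probability by $2k^{2d}\exp(-k^{d-1}/2)$.
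\end{enumerate}
The rest of the argument is deterministic on this event.

\paragraph*{Trees correlate weakly with balanced weights}
Write $\Lambda_w(g)=\sum_zw_zg(z)$, where the sum is over light points. Let $n(R)$ be the number of observations in a rectangle $R$. If $N_R\ge2$, the light points of $R$ form a grid with at least two layers in some direction. At least half of them have their successor in that direction in $R$, and hence also the guard in between. So $n(R)\ge N_Rk^{d-1}\nu/4$. If $N_R=1$, then $n(R)\ge\nu/2$. In all cases, balanced weights satisfy $(\sum_{z\in R}w_z)^2\le4n(R)/\nu$. By Cauchy--Schwarz over the leaves, any tree $h$ with at most $J$ leaves has
\begin{equation}\label{eq:leaf}
|\Lambda_w(h)|\le2\sqrt{J/\nu}\,|h|.
\end{equation}

\paragraph*{Bounding the path}
Suppose, for a contradiction, that $\|g_T-f\|\le b/2$ for some $T$. Then $\|g_T\|\le2b$ and $|g_T|^2\le8a^2N$. Put $r_t=\bar Y-g_t$. Since $h_t$ is an orthogonal projection of $r_{t-1}$, we have $|r_{t-1}|^2-|r_t|^2=\eta_t(2-\eta_t)|h_t|^2$. Therefore
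\begin{equation}\label{eq:budget}
\sum_{t\le T}\eta_t|h_t|^2\le|\bar Y|^2-|\bar Y-g_T|^2\le2|\bar Y||g_T|\le\sqrt{32C_p}\,aN.
\end{equation}

Call step $t$ \emph{noisy} if at least $\bar J_n$ light points have $\sqrt{n_z}|r_{t-1}(z)|\ge\tau$. Isolating a light point from the rest of the support takes at most $2d$ splits. A tree with $J_t$ leaves can thus isolate $\lfloor(J_t-1)/(2d)\rfloor\ge J_t/(4d)$ of these points. At a noisy step, $\omega$-optimality gives $|h_t|^2\ge\omega\tau^2J_t/(4d)$, and \eqref{eq:leaf} becomes
\[
|\Lambda_w(h_t)|\le\frac{4\sqrt{d/\omega}}{\tau\sqrt\nu}\,|h_t|^2.
\]
Now fix $\tau=\max\{1,12\sqrt{32C_pd/\omega}\}$, which determines $\rho$, and then fix $a\le\rho$. By \eqref{eq:budget}, if $t\le T$ and steps $1,\dots,t$ are all noisy, then
\begin{equation}\label{eq:path}
|\Lambda_w(g_t)|\le\frac{aN}{3\sqrt\nu}\quad\text{for all balanced }w.
\end{equation}

\paragraph*{Every step up to $T$ is noisy}
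If not, let $t+1\le T$ be the first step that is not noisy. Recall that $\sqrt{n_z}|f(z)|\le a\sqrt2\le1$. For all but $\bar J_n$ of the points $z\in U$,
\[
w_z^*g_t(z)=w_z^*\{\bar\xi(z)+f(z)-r_t(z)\}\ge\frac{3\tau-1-\tau}{\sqrt{n_z}}\ge\frac1{\sqrt{2\nu}}.
\]
The exceptional points contribute at most $\sqrt{2\bar J_n/\nu}\,|g_t|$ to $\Lambda_{w^*}(g_t)$ in absolute value. This is $o(N/\sqrt\nu)$, because $|g_t|\le|\bar Y|+|r_t|\le2|\bar Y|$ and $\bar J_n=o(N)$. Hence
\[
\Lambda_{w^*}(g_t)\ge\{\rho/\sqrt2-o(1)\}N/\sqrt\nu,
\]
which contradicts \eqref{eq:path} for large $n$, since $a\le\rho$.

\paragraph*{Conclusion}
We may therefore apply \eqref{eq:path} at $t=T$ with the signs $s$, which gives $\Lambda_s(g_T)\le aN/(3\sqrt\nu)$. On the other hand, $\Lambda_s(f)=aN/\sqrt\nu$, and by Cauchy--Schwarz
\[
|\Lambda_s(g_T-f)|\le\sqrt{N/\pi}\,\|g_T-f\|\le\frac{aN}{2\sqrt\nu}.
\]
These three statements are incompatible. Thus $\|g_T-f\|>b/2$ for every $T$. \qed

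\end{document}
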